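# The Worst-Case Fixed-Point Error of Encrypted Fast Gradient MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In encrypted Model Predictive Control (MPC), a cloud runs the projected fast gradient method on numbers with $l_f$ fractional bits. This paper asks how far the resulting iterates can move from those of the unencrypted controller. We consider box input constraints, the standard constant step sizes for condition number $\kappa$, and a cold start. We prove that the worst-case growth factor of the errors, over all dimensions and Hessians, is exactly $4^{1/5}(1-1/\sqrt\kappa)$ per iteration. For $\kappa<\kappa^\ast=(1-4^{-1/5})^{-2}\approx17.06$, the error is therefore $O(2^{-l_f})$, uniformly in the number of iterations. For every $\kappa>\kappa^\ast$ there are MPC problems on which this fails, contrary to a published bound. The uniform error is then at most $2^{-(\alpha-o(1))l_f}$, with $\alpha=\frac52\log_2\frac{\sqrt\kappa}{\sqrt\kappa-1}$, and no larger exponent holds for all problems. We discuss the consequences for the word length of the protocols.

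## I. Introduction

Homomorphic encryption lets a plant delegate its control computations to a server that it does not trust [2]. Alexandru, Morari and Pappas [1] did this for input-constrained linear MPC. In their protocols, the linear steps of the Fast Gradient Method (FGM) are evaluated on Paillier ciphertexts, and the projections are obtained by interaction.

Privacy imposes two restrictions on the solver. Its numbers are in fixed-point format, since plaintexts are integers. Its number of iterations $K$ is set in advance, since a stopping test would leak information. The output need not be close to optimal, so [1] measures the cost of encryption against the $K$th iterate of the unencrypted method. It gives a bound of order $2^{-l_f}$ for all $K$.

The reasoning behind that bound is that a projection onto a box can only shrink an error, so that the unsaturated iteration should be the worst case. With momentum, this does not follow. A saturation erases the current error but keeps the previous one, and the method treats their difference as a velocity. We ask what the worst saturation pattern is, and how much precision it costs.

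### A. Contributions

For box constraints and the standard constant step sizes, we prove three results.

1. In every dimension and for every saturation pattern, an error grows by at most $44(k+1)^2\lambda^k$ in $k$ iterations, where $\lambda=4^{1/5}(1-1/\sqrt\kappa)$ (Theorem 1). The worst pattern saturates one input at every fifth iteration. Coupling between inputs cannot increase its rate.
2. Whenever $\lambda>1$, cold-started runs on fixed MPC problems come arbitrarily close to this rate (Theorem 2).
3. We determine the best exponent $\alpha(\kappa)$ in an error bound $2^{-\alpha l_f}$ that is uniform in $K$ and over a bounded set of states (Theorem 3).

The error bound of [1, Thms. 3 and 4] thus has the right order for $\kappa<\kappa^\ast$ and is false in general for $\kappa>\kappa^\ast$. Our results do not concern the privacy of the protocols. The encrypted iterates also still converge to an $O(2^{-l_f})$ neighborhood of the optimizer.

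### B. Related work

The error analysis in [1] builds on that of Jerez et al. [3], who study the error recursion with the projection removed. Word lengths for the FGM are further studied in [4], and the method without momentum is certified in [5]. Inexact accelerated methods are compared with the optimum, rather than with the exact iterate, in [6].

It is known that switching can destabilize Nesterov's method. Assran and Rabbat [7] show divergence on finite sums by alternating between commuting Hessians. Our scalar worst-case pattern is one of their matrix products. Attia and Koren [8] construct smooth convex functions on which a perturbation of the initial point grows exponentially. In the other direction, the sector condition used by Lessard, Recht and Packard [9] certifies stability up to $\kappa\approx11.7$. Our contribution is the sharp upper bound when the Hessian does not commute with the saturations, its realization by a fixed quadratic program, and the resulting precision exponent.

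The upper bound uses multipliers and homotopy as in [11], and several quadratic forms indexed by the switching history as in [12]. The lower bound uses a self-similar spiral. Such trajectories also give the exact convergence rate of the FGM on smooth functions, found by Pokutta and Stellato [10].

## II. Problem setup

Consider the system $x(t+1)=Ax(t)+Bu(t)$ with $m$ inputs, a horizon $N$, and the cost
$$\tfrac12\Big(x_N^\top Px_N+\sum_{k=0}^{N-1}(x_k^\top Qx_k+u_k^\top Ru_k)\Big),\qquad P,Q,R\succ0 .$$
The inputs lie in a compact box containing $0$. Eliminating the predicted states gives
$$U^\ast(x)=\operatorname*{argmin}_{U\in\mathcal U}\ \tfrac12U^\top HU+U^\top F^\top x, \tag{1}$$
where $\mathcal U\subset\mathbb R^d$ is a box and $d=Nm$. The state $x$ ranges over a bounded set $\mathcal X_0$. We scale the cost so that $\kappa^{-1}I\preceq H\preceq I$, with $\kappa>1$. Norms are Euclidean, and symbols introduced in a proof are local to it.

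### A. Solution without encryption

Let $\eta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Starting from $U_{-1}=U_0=0$, the projected FGM computes
$$z_k=(1+\eta)U_k-\eta U_{k-1},\qquad t_k=(I-H)z_k-F^\top x,\qquad U_{k+1}=\Pi_{\mathcal U}(t_k).$$
The first $m$ components of $U_K$ are applied to the plant. Define
$$r=1-\frac1{\sqrt\kappa},\qquad \lambda=4^{1/5}r,\qquad M=\frac{I-H}{1-1/\kappa}.$$
Then $0\preceq M\preceq I$, and the method reads
$$U_{k+1}=\Pi_{\mathcal U}\big(M(2rU_k-r^2U_{k-1})-F^\top x\big). \tag{2}$$
We have $\lambda<1$ exactly when $\kappa<\kappa^\ast:=(1-4^{-1/5})^{-2}=17.055\ldots$

### B. Solution on encrypted data

The protocols of [1] round $H$, $F$, $\eta$, $\mathcal U$ and $x$ to $l_f$ fractional bits, and truncate $t_k$ before each projection. Let $\bar U_k$ be the plaintext of the $k$th encrypted iterate, with $\bar U_{-1}=\bar U_0=0$. We use two properties of these iterates.

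**Assumption 1.** For each outcome of the parties' random choices:

(i) $\bar U_k$ equals the result of one exact step (2) from $(\bar U_{k-1},\bar U_{k-2})$, plus an error $e_k$. It satisfies $\|e_k\|\le C_e2^{-l_f}$, with $C_e$ independent of $k$, $l_f$ and $x\in\mathcal X_0$.

(ii) $\bar U_k$ depends on $x$ only through its quantization cell, a cube of side $2^{-l_f}$.

Both protocols satisfy this assumption when there is no overflow. For (i), the iterates are bounded, and the projection is Lipschitz in its argument and in the bounds. For (ii), only the rounded state is encrypted.

### C. Precision objective

We want to determine how
$$E(l_f)=\sup_{K\ge1}\ \sup_{x\in\mathcal X_0}\|\bar U_K-U_K\|$$
decays with $l_f$. Each component of $\Pi_{\mathcal U}$ is nondecreasing and 1-Lipschitz. Hence $\xi_k=\bar U_k-U_k$ satisfies
$$\xi_k=D_kM(2r\xi_{k-1}-r^2\xi_{k-2})+e_k,\qquad \xi_{-1}=\xi_0=0, \tag{3}$$
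for some diagonal matrices $D_k$ with entries in $[0,1]$.

To see where $\lambda$ comes from, take $d=1$, $M=1$ and no new errors. Four unsaturated steps followed by one saturated step map $(\xi_k,\xi_{k-1})=(0,a)$ to $(0,-4r^5a)$. The error is multiplied by $-\lambda^5$.

## III. An inequality for one saturating channel

Put $\rho=4^{-1/5}$ and $(T\zeta)_k=2\rho\zeta_{k-1}-\rho^2\zeta_{k-2}$. The next lemma provides a single time-invariant multiplier that works for all saturation patterns. Time invariance is what will let us pass from one input to many.

**Lemma 1.** *There is a real convolution operator $\Phi$ on $\ell^2(\mathbb Z)$, with $\|\Phi\|\le10/3$, such that for every real $\zeta\in\ell^2(\mathbb Z)$ and every sequence $\delta_k\in[0,1]$,*
$$\langle\Phi\zeta,\zeta\rangle\ge\tfrac13\|\zeta\|^2,\qquad \sum_k(\Phi\zeta)_k\big(\zeta_k-\delta_k(T\zeta)_k\big)\ge0. \tag{4}$$

*Proof.* **The multiplier.** Define
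$$\zeta^\ast_k=k\rho^k,\qquad \psi^\ast_k=(5-k)\rho^{5-k},\qquad k=0,\dots,4,$$
and extend both sequences so that a shift by five changes their sign. The sequence $(I-T)\zeta^\ast$ equals $5/4$ at $k=0$ and vanishes at $k=1,\dots,4$. The sequence $\phi=(I-T)\psi^\ast$ has the values
$$\phi_0=\tfrac54+2\rho^2-2\rho^4,\qquad \phi_1=4\rho^4-\rho^3-\tfrac52\rho,\qquad \phi_2=3\rho^3+\tfrac54\rho^2-2,$$
$$\phi_3=\rho+2\rho^2-6\rho^4,\qquad \phi_4=\tfrac34+\rho-4\rho^3 .$$
Set $\beta=\phi_3/\phi_4$, $c_j=\phi_j-\phi_4\beta^{4-j}$ for $j=0,1,2$, and $c_3=-\phi_4(1+\beta^5)$. Numerically,
$$\beta=0.3117147,\qquad (c_0,c_1,c_2,c_3)=(1.7411465,\,-1.0033486,\,0.0464256,\,0.2339293).$$
Define
$$w_k=\sum_{j\ge0}\beta^j\zeta_{k+j},\qquad (\Phi\zeta)_k=c_2\zeta_{k-2}+c_1\zeta_{k-1}+c_0\zeta_k+c_3w_{k+1}.$$
Since $|c_1|+c_2+c_3/(1-\beta)<1.39$, the norm bound and the first inequality in (4) hold.

The coefficients are chosen so that $(\Phi\zeta^\ast)_k=\sum_{j=0}^4\phi_j\zeta^\ast_{k-j}$. The summand is 5-periodic in $j$, so $I-T$ can be moved from $\psi^\ast$ to $\zeta^\ast$. This gives
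$$\Phi\zeta^\ast=\tfrac54\psi^\ast. \tag{5}$$

**Reduction to eight matrix inequalities.** Each term of the sum in (4) is affine in $\delta_k$, so we may assume $\delta_k\in\{0,1\}$. Let $s_k=(\zeta_{k-1},\zeta_k,w_{k+1})$. If $s_k=(b,z,w)$, then $s_{k-1}=(a,b,z+\beta w)$ with $a=\zeta_{k-2}$, and the $k$th term is
$$q_{\delta_k}=(c_2a+c_1b+c_0z+c_3w)\big(z-\delta_k(2\rho b-\rho^2a)\big).$$
For a quadratic form $W$ on $\mathbb R^3$ with $W^{11}>0$, define the quadratic form
$$(\mathcal R_\delta W)(b,z,w)=\min_a\ \big[W(a,b,z+\beta w)+q_\delta\big].$$

Let $w^\ast$ and $s^\ast$ correspond to $\zeta^\ast$, and let $\nu=\rho w_1^\ast=0.969306\ldots$, so that $s_0^\ast=\rho^{-1}(-1,0,\nu)$. Put
$$W_0(a,b,w)=\tfrac58\rho^2a^2-\tfrac{25}{16}\rho\,ab+\tfrac85b^2+\tfrac15b(w+\nu a)-\tfrac1{20}(w+\nu a)^2 .$$
Let $W_j=\mathcal R_1W_{j-1}$ for $j=1,\dots,4$. Table I lists the symmetric matrices of these forms, rounded. Its last row is exact and defines $W_5$.

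*Table I. The six quadratic forms.*

| | 11 | 12 | 13 | 22 | 23 | 33 |
|---|---|---|---|---|---|---|
| $W_0$ | 0.31199 | −0.49515 | −0.04847 | 1.6 | 0.1 | −0.05 |
| $W_1$ | 1.14271 | −0.57381 | −0.02027 | 1.02558 | 0.02838 | −0.01286 |
| $W_2$ | 1.85811 | −1.40697 | −0.12175 | 1.51195 | 0.08678 | −0.00442 |
| $W_3$ | 1.44427 | −1.36587 | −0.12340 | 1.65121 | 0.10936 | −0.00088 |
| $W_4$ | 1.23218 | −1.25271 | −0.11022 | 1.63159 | 0.10889 | −0.00065 |
| $W_5$ | 1.14 | −1.16 | −0.1 | 1.56 | 0.1 | −0.01 |

We claim that
$$\mathcal R_0W_j\succeq W_0\quad(0\le j\le5),\qquad \mathcal R_1W_4\succeq W_5,\qquad \mathcal R_1W_5\succeq W_5. \tag{6}$$
Assume this for the moment. Let $j_k$ be the length of the run of ones in $\delta$ that ends at $k$, capped at five. Then
$$q_{\delta_k}\ge W_{j_k}(s_k)-W_{j_{k-1}}(s_{k-1}).$$
Since $s_k\to0$ as $k\to\pm\infty$, summing over $k$ proves (4).

**Verification of (6).** Gaussian elimination, in the natural order, gives the pivots in Table II.

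*Table II. Pivots of the eight differences, rounded.*

| Matrix | First | Second | Third |
|---|---|---|---|
| $\mathcal R_0W_0-W_0$ | 0.5022 | 0.0834 | 0.0378 |
| $\mathcal R_0W_1-W_0$ | 0.4255 | 0.1270 | 0.0410 |
| $\mathcal R_0W_2-W_0$ | 0.1346 | 0.1313 | 0.0315 |
| $\mathcal R_0W_3-W_0$ | 0.0475 | 0.1319 | 0.0037 |
| $\mathcal R_0W_4-W_0$ | 0.0460 | 0.1302 | 0 |
| $\mathcal R_0W_5-W_0$ | 0.0677 | 0.1225 | 0.0142 |
| $\mathcal R_1W_4-W_5$ | 0.0392 | 0.0133 | 0.0078 |
| $\mathcal R_1W_5-W_5$ | 0.0549 | 0.0079 | 0.0079 |

All pivots but one are strictly positive. We prove that the remaining one is exactly zero. For $(\delta_1,\dots,\delta_5)=(1,1,1,1,0)$, consider
$$\Gamma=W_0(s_0)+\sum_{k=1}^5q_{\delta_k}-W_0(s_5)$$
as a form in $\zeta_{-1},\dots,\zeta_5,w_6$. Its minimum over $\zeta_{-1},\dots,\zeta_3$ is $(\mathcal R_0W_4-W_0)(s_5)$.

At $\zeta^\ast$, the second factor of every $q_{\delta_k}$ vanishes. By (5), the differential of the sum at that point is
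$$\tfrac54\Big[\rho\,(d\zeta_{-1}+d\zeta_4)-\tfrac54(d\zeta_0+d\zeta_5)\Big].$$
Moreover, $\nabla W_0(s_0^\ast)=\frac54(-\rho,\frac54,0)$ and $s_5^\ast=-s_0^\ast$. The two boundary terms cancel this differential, so $\nabla\Gamma=0$ at $\zeta^\ast$. Thus $s_5^\ast\ne0$ lies in the kernel of $\mathcal R_0W_4-W_0$, and its third pivot is zero. ∎

## IV. Growth rate of the errors

**Theorem 1.** *For every $d$, every symmetric $M$ with $0\preceq M\preceq I$, and all diagonal $D_k$ with entries in $[0,1]$, the solution of (3) satisfies*
$$\|\xi_K\|\le44\sum_{j=1}^K(K-j+1)^2\lambda^{K-j}\|e_j\|. \tag{7}$$

*Proof.* By linearity and a shift of time, it is enough to consider one error $e$, entering at time $0$. Put $y_k=\lambda^{-k}\xi_k$. Since $r/\lambda=\rho$, the recursion becomes
$$y-DTMy=(e,0,0,\dots).$$
Here $D$ multiplies the $k$th term by $D_k$, the operators $T$ and $\Phi$ act on each coordinate, and sequences are extended by zero to negative times.

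Let $\theta\in[0,1)$. For an arbitrary $y\in\ell^2(\mathbb N;\mathbb R^d)$, put $\zeta=My$ and $g=y-\theta DT\zeta$. The operator $\Phi$ commutes with constant matrices. With $S=(M-M^2)^{1/2}$, we therefore have
$$\langle\Phi\zeta,y-\zeta\rangle=\langle\Phi Sy,Sy\rangle\ge0 .$$
Because each $D_k$ is diagonal, Lemma 1 applies to each coordinate and gives $\langle\Phi\zeta,DT\zeta\rangle\le\langle\Phi\zeta,\zeta\rangle$. Hence
$$\tfrac{10}3\|\zeta\|\|g\|\ge\langle\Phi\zeta,g\rangle\ge(1-\theta)\langle\Phi\zeta,\zeta\rangle\ge\tfrac{1-\theta}3\|\zeta\|^2 .$$
Using $\|T\|\le2.1$, we obtain
$$\|y\|\le\|g\|+2.1\|\zeta\|\le\frac{22}{1-\theta}\|g\|. \tag{8}$$

The operator $I-\theta DTM$ is invertible at $\theta=0$, and (8) is uniform on compact subintervals of $[0,1)$. By the method of continuity, it is invertible on $\ell^2(\mathbb N;\mathbb R^d)$ for all $\theta\in[0,1)$. The recursive solution $y(\theta)$ for $g=(e,0,\dots)$ consequently satisfies
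$$\|(1-\theta)y_k(\theta)\|\le22\|e\|,\qquad 0\le\theta\le1 .$$

The vector on the left is a polynomial in $\theta$ of degree at most $k+1$, with derivative $-y_k(1)$ at $\theta=1$. Markov's inequality states that a real polynomial $p$ of degree $n$ satisfies $\max|p'|\le2n^2\max|p|$ on $[0,1]$. Applying it in each direction gives $\|y_k(1)\|\le44(k+1)^2\|e\|$. ∎

**Remark 1.** Together with the example in Section II-C, Theorem 1 shows that the largest joint spectral radius of (3), over all admissible $H$ and $d$, equals $\lambda$. The unsaturated recursion has rate at most $r$. The proof of [1, Thm. 3] compares the norm of each one-step matrix with that of the unsaturated one. This does not bound the norm of a product by the norm of the corresponding power.

## V. MPC problems that approach the rate

In a run of the method, the matrices $D_k$ are determined by the iterates. We now show that one fixed problem can sustain the worst pattern forever. A slowly decaying spiral acts as a clock, and weakly coupled inputs use it to saturate one distinguished input at every fifth iteration.

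**Theorem 2.** *Let $\kappa>\kappa^\ast$, $1<\lambda'<\lambda$, $0<r'<r$ and $N\ge1$. There are an MPC problem with horizon $N$ and condition number $\kappa$, a state $x^\ast$, a state coordinate $i$, an integer $p$ and a constant $c>0$ such that the run (2) at $x^\ast$ has these properties:*

*(i) for every $k$, each component of $t_k$ is at distance at least $c\,(r')^k$ from both of its bounds;*

*(ii) $\|\partial(U_K)_{1:m}/\partial x_i\|\ge c\,(\lambda')^K$ for all large $K\equiv-1\pmod p$.*

*Proof.* **Reduction to three dimensions.** We will choose vectors $v_j\in\mathbb R^3$ with $\sum_jv_jv_j^\top\preceq I$, and closed intervals $I_j$. Let $V$ have rows $v_j^\top$. Consider (2) with matrix $VV^\top$, box $\prod_jI_j$, no linear term, and initial point $u_{-1}=u_0$. Put
$$w_k=V^\top u_k,\qquad y_k=2rw_k-r^2w_{k-1}.$$
Then $t_k=Vy_k$ and
$$w_{k+1}=\mathcal N(y_k),\qquad \mathcal N(y)=\sum_jv_j\,\Pi_{I_j}(v_j^\top y). \tag{9}$$
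We construct $\mathcal N$ from three parameters, chosen in this order: a large odd multiple $p$ of five, a small $\varepsilon>0$, and a small $\gamma>0$. Write $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the standard basis.

**The orbit.** Let $\theta=2\pi/p$ and $\sigma=r\cos\theta$. Take $p$ so large that $\sigma>r'$ and $\cos^2\theta>3/4$. Let $b_k=0$ if $k\equiv4\pmod5$, and $b_k=1$ otherwise. Identifying $\mathbb R^3$ with $\mathbb C\times\mathbb R$, define
$$\hat w_k=\sigma^k\big(e^{\mathrm ik\theta},\ \gamma b_k\big).$$
Since $2\cos\theta\,e^{\mathrm i\theta}-1=e^{2\mathrm i\theta}$, the corresponding points $\hat y_k$ are
$$\hat y_k=\Big(\frac{\sigma^{k+1}e^{\mathrm i(k+1)\theta}}{\cos^2\theta},\ \ \gamma r\sigma^k\big(2b_k-\tfrac{b_{k-1}}{\cos\theta}\big)\Big).$$
The last coordinate is positive when $b_k=1$ and negative when $b_k=0$. Let
$$G_0=\operatorname{diag}(\cos^2\theta,\cos^2\theta,\varepsilon),\qquad v_1=\sqrt{1-2\varepsilon}\,\mathbf e_3,\qquad \mathcal N_0(y)=G_0y+v_1(v_1^\top y)_+ .$$
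Then $\hat w_{k+1}-\mathcal N_0(\hat y_k)=O(\gamma)$ for $0\le k<p$.

**Removing the residual.** At $\gamma=0$, no two of $\hat y_0,\dots,\hat y_{p-1}$ are parallel, because $p$ is odd. We claim that the vectors
$$\big(a\,(a^\top\hat y_k)_+\big)_{0\le k<p}$$
span $\mathbb R^{3p}$, as $a$ ranges over the vectors orthogonal to none of the $\hat y_k$. Indeed, suppose that $\sum_k(g_k^\top a)(a^\top\hat y_k)_+=0$ for all such $a$. This sum is a polynomial on each region cut out by the planes $\hat y_k^\perp$. Across the $k$th plane the polynomial changes by $(g_k^\top a)(a^\top\hat y_k)$, so $g_k=0$.

Fix $a_1,\dots,a_{3p}$ that give a basis. For small $\gamma$ they still give a basis, and remain orthogonal to none of the $\hat y_k$. There are therefore coefficients $\mu_j=O(\gamma)$ such that
$$\mathcal N_1(y)=\mathcal N_0(y)+\sum_j\mu_ja_j(a_j^\top y)_+$$
maps $\hat y_k$ to $\hat w_{k+1}$ for $0\le k<p$. By positive homogeneity, it does so for all $k$.

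Discard the terms with $\mu_j=0$. For $\mu<0$, use
$$\mu a(a^\top y)_+=\mu aa^\top y+|\mu|(-a)(-a^\top y)_+ .$$
This gives $\mathcal N_1(y)=Gy+\sum_jv_j(v_j^\top y)_+$, where $G=G_0+O(\gamma)$ and $\|v_j\|^2=O(\gamma)$ for $j\ne1$.

**Starting from rest.** We take $w_{-1}=w_0=\hat w_0$, so $y_0=r(2-r)\hat w_0$. Define
$$\Delta=\mathcal N_1(y_0)-\hat w_1,\qquad n=\Delta/\|\Delta\|,\qquad h=n^\top y_0-\tfrac43\|\Delta\| .$$
At $\gamma=0$ these quantities do not depend on $\varepsilon$, and $n$ lies in the plane of the spiral. As $p\to\infty$, they satisfy $\Delta\to r(1-r)\mathbf e_1$ and $h\to r(2+r)/3>r^2$. Also, $\|\hat y_k\|\le r^2+O(\gamma)$ for $k\ge1$. For large $p$ and small $\gamma$, we thus have $h>\sup_{k\ge1}\|\hat y_k\|$. The map
$$\mathcal N(y)=\mathcal N_1(y)-\tfrac34\,n\,(n^\top y-h)_+$$
sends $y_0$ to $\hat w_1$, and $\hat y_k$ to $\hat w_{k+1}$ for $k\ge1$. Hence $w_k=\hat w_k$ for all $k\ge0$.

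To put $\mathcal N$ in the form (9), write
$$Gy-\tfrac34n(n^\top y-h)_+=\big(G-\tfrac34nn^\top\big)y+\tfrac34n\min(n^\top y,h).$$
The last term is an input with vector $\frac{\sqrt3}2n$ and upper bound $\frac{\sqrt3}2h$. For small $\gamma$, the matrix in the first term is positive definite. It is a sum of three terms $v_jv_j^\top$, to which we assign $I_j=\mathbb R$. Altogether,
$$\sum_jv_jv_j^\top=\operatorname{diag}(\cos^2\theta,\cos^2\theta,1-\varepsilon)+O(\gamma)\prec I .$$

**The margins.** The three unconstrained vectors span $\mathbb R^3$, so there is a point $u_0$ in the interior of the box with $V^\top u_0=\hat w_0$. The run is bounded, and we replace the infinite bounds by distant finite ones.

For an input with bound $0$, the numbers $\sigma^{-k}v_j^\top\hat y_k$ are periodic and nonzero. We also have $v_j^\top y_0\ne0$. This is clear for $j=1$, and for the other inputs it holds because $y_0$ is parallel to $\hat y_{p-1}$ at $\gamma=0$. Finally, $n^\top y_0>h>\sup_{k\ge1}n^\top\hat y_k$. This proves (i) for the run $u_k$.

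**The sensitivity.** Differentiate with respect to a constant added to the first component of every $t_k$. Then $\dot w_{-1}=\dot w_0=0$ and
$$\dot w_{k+1}=J_k(2r\dot w_k-r^2\dot w_{k-1})+b_kv_1,$$
where $J_k$ is the Jacobian of $\mathcal N$ at $y_k$. It is $p$-periodic for $k\ge1$, and $J_0$ multiplies zero. So $X_j=(\dot w_{jp},\dot w_{jp-1})$ obeys a recursion $X_{j+1}=\mathcal MX_j+f$, with $X_0=0$.

As $\gamma\to0$ and then $\varepsilon\to0$, we have $J_k\to\operatorname{diag}(\cos^2\theta,\cos^2\theta,b_k)$ for $k\ge1$, and $v_1\to\mathbf e_3$. In this limit, the planar block of $\mathcal M$ has spectral radius $\sigma^p<1$. On the third coordinate, five steps have a linear part of rank one and map
$$(0,a)\ \mapsto\ (0,\ -\lambda^5a+1+2r+3r^2+4r^3).$$
Thus $-\lambda^p$ is a simple eigenvalue of $\mathcal M$, and all other eigenvalues lie inside the unit disc. Moreover, $f\neq0$ is an eigenvector for $-\lambda^p$, supported in the second block of $X_j$.

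Simple eigenvalues and their spectral projections are continuous. For small $\varepsilon$ and $\gamma$, the dominant eigenvalue therefore has modulus above $(\lambda')^p$, and the corresponding component of $f$ has a nonzero second block. It follows that
$$\|\dot u_{jp-1}\|\ge\|\dot w_{jp-1}\|\ge c\,(\lambda')^{jp}\quad\text{for large }j .$$

**The plant.** Append one decoupled input with interval $[-1,1]$ and initial value $0$. Put
$$H_0=I-(1-1/\kappa)\operatorname{diag}(VV^\top,1).$$
Since $VV^\top$ is singular, the extreme eigenvalues of $H_0$ are $1/\kappa$ and $1$. Translating the box by $-u_0$ gives a cold start and the linear term $H_0u_0$. For the state $x=(x',x'')$, take
$$A=\begin{bmatrix}0&H_0^{-1}\\0&0\end{bmatrix},\quad B=\begin{bmatrix}I\\0\end{bmatrix},\quad P=Q=\begin{bmatrix}H_0/2&0\\0&I\end{bmatrix},\quad R=H_0/2 .$$
Then $H=I_N\otimes H_0$ and $F^\top x=(x''/2,0,\dots,0)$. At $x^\ast=(0,2H_0u_0)$, the first block of (2) is the translated run, and the other blocks stay at the interior point $0$. Both claims follow, with $x_i$ the first entry of $x''$. ∎

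**Remark 2.** Truncation alone can trigger this growth. Fix $K$ as in (ii). Properties (i) and (ii) up to iteration $K$ persist, with $c/2$ in place of $c$, under small changes of $H_0$, $\eta$, $\mathcal U$ and $x^\ast$. Make these data dyadic, keeping $H_0\preceq I$ and rounding $\eta$ up. For large $l_f$, the first $K$ iterations then incur no rounding.

Now decrease $x_i$ by $2^{-l_f}$. This adds $2^{-l_f-1}$ to one component of each $t_k$, which rounding down removes. So $\bar U_K$ is unchanged, while $U_K$ moves by at least $c(\lambda')^K2^{-l_f-2}$. The round-off bound of [1, Thm. 4] is $O(2^{-l_f})$, uniformly in $K$ and in nearby data. It therefore fails for large $K$, even though all data are exactly representable.

## VI. Choice of the number of fractional bits

The errors cannot grow forever, since both runs approach the optimizer. To obtain the exact exponent, we need the exact rate of this approach.

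### A. Distance to the optimizer

The classical estimate gives a factor $\sqrt r$ per iteration, and for general smooth objectives the factor $r$ is false [10]. For (1), every factor above $r$ is valid, without a nondegeneracy assumption.

**Lemma 2.** *For every $\hat r\in(r,1)$ there is a constant $C=C(d,\kappa,\hat r)$ such that*
$$\|\bar U_k-U^\ast\|\le C\big(\hat r^{\,k}\|U^\ast\|+\max_{j\le k}\|e_j\|\big).$$

*Proof.* We first consider exact runs from an arbitrary pair $(U_0,U_{-1})$. Translate $U^\ast$ to the origin, and put $s_k=\max(\|U_k\|,\|U_{k-1}\|)$.

We use the standard projected gradient inequality [13, Ch. 10]. If $\mu I\preceq\nabla^2f\preceq I$ with $\mu\ge0$, and $U^+$ is the projection of $z-\nabla f(z)$ onto a closed convex set, then every $U$ in that set satisfies
$$f(U^+)+\tfrac12\|U^+-U\|^2\le f(U)+\tfrac{1-\mu}2\|z-U\|^2. \tag{10}$$

**Any box.** Let $f$ be the objective and $\mathcal E_k=f(U_k)-f(0)+\frac12\|U_k-rU_{k-1}\|^2$. With $a=1-r$, we have
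$$z_k-rU_k=\tfrac1{1+a}(U_k-rU_{k-1})+\tfrac a{1+a}(aU_k).$$
Apply (10) with $U=rU_k$ and $\mu=a^2$. Convexity of the squared norm and strong convexity of $f$ give the classical bound $\mathcal E_{k+1}\le r\mathcal E_k$ for $k\ge1$. Taking $U=0$ in (10) gives $\mathcal E_1=O(s_0^2)$. Hence
$$s_k\le C_0r^{k/2}s_0. \tag{11}$$

**A cone.** Suppose that the feasible set is a convex cone and that there is no linear term. Then $u_k=r^{-k}U_k$ satisfies $u_{k+1}=\Pi(M(2u_k-u_{k-1}))$. By (10), with $\mu=0$ and $U=u_k$, the quantity
$$u_k^\top(I-M)u_k+\|u_k-u_{k-1}\|^2$$
is nonincreasing for $k\ge1$. The increments of $u_k$ are therefore bounded, and
$$s_k\le C_1(k+1)r^ks_0. \tag{12}$$
Both $C_0$ and $C_1$ depend only on $\kappa$.

**Comparison of the two.** The iteration on the box has the form $U^i_{k+1}=\chi_i(y_k^i)$, with $y_k=M(2rU_k-r^2U_{k-1})$. Here $\chi_i(0)=0$, and $\chi_i'$ is the indicator function of an interval. These intervals have $2d$ endpoints in total. Choose an integer $\ell$, and then $\delta>0$, such that
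$$C_1(\ell+1)r^\ell\le\hat r^{\,\ell}/2,\qquad 2\sqrt d\,3^\ell\delta\le\hat r^{\,\ell}/2 .$$
We may assume $s_k>0$. Call $k$ *good* if no endpoint has modulus in $[\delta s_k,3C_0s_k]$.

At a good time, move the small endpoints to $0$ and the large ones to $\pm\infty$, keeping $\chi_i(0)=0$. Each $\chi_i$ becomes the projection onto $\{0\}$, a half-line or $\mathbb R$. It changes by at most $2\delta s_k$ on $[-3C_0s_k,3C_0s_k]$, which by (11) contains all later $y_j^i$. One step is 3-Lipschitz in the pair of iterates, so (12) gives $s_{k+\ell}\le\hat r^{\,\ell}s_k$.

If two times $j<k$ fail to be good because of the same endpoint, then $s_k\ge\delta s_j/(3C_0)$. By (11), $k-j$ is bounded. The number of times that are not good is thus bounded in terms of $d$, $\kappa$ and $\hat r$. At each of them, $s_{k+\ell}\le C_0s_k$. We conclude that $s_k\le C_2\hat r^{\,k}s_0$.

**Errors.** Apply this conclusion with a rate between $r$ and $\hat r$. It gives an $\ell'$ such that $\ell'$ exact steps contract every pair by $\hat r^{\,\ell'}$. The errors add at most $3^{\ell'}\max_j\|e_j\|$ over each such block. Summing the geometric series completes the proof. ∎

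### B. Distance to the unencrypted iterate

Define
$$\alpha(\kappa)=\min\Big\{1,\ \frac52\log_2\frac{\sqrt\kappa}{\sqrt\kappa-1}\Big\}.$$
We have $\alpha(\kappa)<1$ exactly when $\kappa>\kappa^\ast$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $\kappa<\kappa^\ast$, then $E(l_f)\le44\,C_e\dfrac{1+\lambda}{(1-\lambda)^3}\,2^{-l_f}$.*

*(b) For every problem (1) and every $a<\alpha(\kappa)$, we have $E(l_f)=O(2^{-al_f})$. The constant may depend on the problem, $\mathcal X_0$, $C_e$ and $a$.*

*(c) For every $\kappa>\kappa^\ast$, $a>\alpha(\kappa)$ and $N\ge1$, there are an MPC problem with horizon $N$ and condition number $\kappa$, and a bounded set $\mathcal X_0$, such that $E(l_f)\ge2^{-al_f}$ for all large $l_f$. This deviation occurs in the input applied to the plant.*

*Proof.* Part (a) follows by summing (7).

For (b), we may assume $\lambda\ge1$. If $K\le\frac52l_f$, then (7) gives
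$$\|\xi_K\|=O\big(l_f^3\,\lambda^{5l_f/2}\,2^{-l_f}\big)=O\big(l_f^3\,r^{5l_f/2}\big)=O\big(l_f^3\,2^{-\alpha l_f}\big).$$
If $K>\frac52l_f$, Lemma 2 applied to both runs gives $\|\xi_K\|=O(\hat r^{\,5l_f/2}+2^{-l_f})$. Taking $\hat r$ close to $r$ proves (b).

For (c), take a problem from Theorem 2, and let $\mathcal X_0$ be a bounded neighborhood of $x^\ast$. Let $\mathcal C$ be the quantization cell of $x^\ast$. For $x\in\mathcal C$, the exact run at $x$ can be viewed as a run at $x^\ast$ with errors $O(2^{-l_f})$. Theorem 1 gives
$$\|t_k(x)-t_k(x^\ast)\|=O\big((k+1)^3\lambda^k2^{-l_f}\big).$$

Fix $0<\tau<1/\log_2(\lambda/r')$, and let $K$ be the largest integer at most $\tau l_f$ with $K\equiv-1\pmod p$. For large $l_f$, the last bound is below $c(r')^k$ for all $k\le K$. By Theorem 2(i), all states in $\mathcal C$ have the same saturation pattern up to iteration $K$. Hence $U_K$ is affine on $\mathcal C$.

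Choose two states in $\mathcal C$ that differ only in coordinate $i$, by $2^{-l_f-1}$. They have the same $\bar U_K$. By Theorem 2(ii), for one of them the error in the applied input is at least
$$c\,(\lambda')^K2^{-l_f-2}\ \ge\ c'\,2^{-(1-\tau\log_2\lambda')\,l_f}.$$
As $r'\to r$ and $\lambda'\to\lambda$, we can let $\tau\to5/2$. The exponent then tends to $1-\frac52\log_2\lambda=\alpha(\kappa)$, so it can be made smaller than $a$. ∎

## VII. Numerical values and trade-off

Suppose that the encrypted controller must reproduce the unencrypted one to $b$ bits, whatever the number of iterations. By Theorem 3, the worst-case ratio $l_f/b$ for large $b$ is $1/\alpha(\kappa)$. Table III evaluates this ratio, which grows like $\frac{2\ln2}5\sqrt\kappa\approx0.277\sqrt\kappa$.

*Table III. Growth factor and fractional bits per bit of agreement.*

| $\kappa$ | 10 | $\kappa^\ast$ | 25 | 100 | $10^3$ | $10^4$ |
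|---|---|---|---|---|---|---|
| $\lambda$ | 0.902 | 1 | 1.056 | 1.188 | 1.278 | 1.306 |
| $1/\alpha$ | 1 | 1 | 1.24 | 2.63 | 8.63 | 27.6 |

For a prescribed $K$ and $\lambda\ge1$, inequality (7) shows that
$$l_f\ge b+K\log_2\lambda+\log_2(44\,C_eK^3)$$
is sufficient. Apart from the logarithmic term, each iteration costs less than $2/5$ of a bit. These bits matter under encryption: the plaintexts in [1] carry $3l_f$ fractional bits, and the cost of the two-server comparison grows with the word length.

If the specification is instead a distance to the optimizer, Lemma 2 shows that $b+O(1)$ bits suffice for a fixed problem, provided that enough iterations are run. The extra precision is needed only to reproduce an iterate that has not yet converged to the required accuracy.

These are worst-case statements. In the problems of Theorem 2, the optimizer has active constraints with zero multipliers, and the number of inputs used by the construction may grow as the exponent is approached. We make no claim about typical plants.

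## VIII. Conclusion

We determined the worst-case growth rate of fixed-point errors in the box-projected fast gradient method used for encrypted MPC. The rate is $4^{1/5}(1-1/\sqrt\kappa)$, it is independent of the dimension, and it crosses one at $\kappa^\ast\approx17.06$. Combining it with the rate of convergence gave the exact exponent with which the cold-started encrypted controller approaches the unencrypted one as the word length grows.

The analysis covers one sampling instant. The corresponding threshold for a warm-started closed loop, where errors also travel through the plant, remains open.

## References

[1] A. B. Alexandru, M. Morari and G. J. Pappas, "Cloud-based MPC with encrypted data," arXiv:1803.09891, 2018.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo and G. J. Pappas, "Encrypted control for networked systems: An illustrative introduction and current challenges," arXiv:2010.00268, 2020.

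[3] J. L. Jerez, P. J. Goulart, S. Richter, G. A. Constantinides, E. C. Kerrigan and M. Morari, "Embedded online optimization for model predictive control at megahertz rates," *IEEE Trans. Autom. Control*, 2014. arXiv:1303.1090.

[4] I. McInerney, E. C. Kerrigan and G. A. Constantinides, "Modeling round-off error in the fast gradient method for predictive control," *IEEE CDC*, 2019.

[5] P. Krupa, O. Inverso, M. Tribastone and A. Bemporad, "Certification of the proximal gradient method under fixed-point arithmetic for box-constrained QP problems," arXiv:2303.16786, 2023.

[6] M. Schmidt, N. Le Roux and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NeurIPS*, 2011.

[7] M. Assran and M. Rabbat, "On the convergence of Nesterov's accelerated gradient method in stochastic settings," *ICML*, 2020. arXiv:2002.12414.

[8] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," *NeurIPS*, 2021. arXiv:2102.02167.

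[9] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[10] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125, 2026.

[11] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[12] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, 2014.

[13] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
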